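# Training Makes Wide Two-Layer ReLU Networks Sparse and Linearly Connected Without Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan, Li and Wu (2025) analyzed linear mode connectivity (LMC) modulo permutation in two-layer teacher-student networks, assuming that training returns a uniformly random global minimum. We replace this assumption by a solution of the training dynamics. The teacher has $d$ orthonormal ReLU neurons in dimension $d$, and a skip connection absorbs its linear part. The student follows gradient flow from a small Gaussian initialization, at any width between a fixed power of $d$ and $e^{o(d)}$.

We prove that the loss leaves a long plateau along an explicit Gumbel curve. The teacher is learned by a fraction of order $(\log d)^2/d$ of the neurons, while almost all the others shrink without turning. This **sparsity** determines the barrier. If two independent runs are stopped at $r^2$ times the plateau loss, the barrier between them is $(1-1/\sqrt2)^2r^2+o(1)$ times the loss of the zero network, and **no permutation lowers this leading term**. The barrier comes from a constant offset in the output, and it vanishes once that offset is removed.

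## 1 Introduction

Independently trained neural networks can usually be joined by curves of low loss (Draxler et al., 2018; Garipov et al., 2018). When a straight line suffices, they are called linearly mode connected (Frankle et al., 2020), and they can be merged by averaging their weights. Entezari et al. (2022) conjectured that this holds for wide networks after a permutation of the neurons. Experiments indicate that the property is absent at initialization and appears during training (Ainsworth et al., 2023).

The available explanations leave a gap. Optimal transport applies to trained networks, but without further assumptions on the weights it needs a width exponential in the input dimension (Ferbach et al., 2024). Zhan, Li and Wu (2025) obtained a dimension-free rate in a teacher-student model by postulating the distribution of the solution. They also observed that, for larger teachers, trained solutions have lower permuted barriers than their postulate predicts, and they suggested sparsity as a cause.

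This raises three questions. Which solutions does training select? Are they linearly connected at polynomial width? How much of the connectivity is due to permutation?

**Our contribution.** We answer these questions for a teacher with $d$ orthonormal neurons in dimension $d\to\infty$. We keep the inputs, loss and initialization of Zhan et al. and make one change, which removes the linear part of the ReLU.

- First, we solve the gradient flow through the feature-learning transition, down to any fixed fraction of the plateau loss. We find the transition time and the limiting learning curve (Theorem 2).
- Second, we prove that training produces sparse solutions without weight decay, noise or a large step size. A vanishing fraction of the neurons takes over the weight norm.
- Third, we compute the barrier between independent runs, both directly and after the best permutation (Theorem 3). The two agree to leading order, and both fall in proportion to the loss. To our knowledge, this is the first proof that LMC emerges through feature learning at polynomial width.

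### 1.1 Related Works

**Permutation invariance for LMC.** Entezari et al. (2022) proved LMC modulo permutation at initialization, and Ferbach et al. (2024) proved it after a fixed time of mean-field training. Both arguments match nearby neurons and suffer from the curse of dimensionality. Jordan et al. (2023) found that correcting the activation statistics of a merged network removes much of the barrier. Ito et al. (2026) showed experimentally that wide networks merge without permutation after a scalar calibration. They attributed this in part to the two networks having nearly disjoint sets of active neurons. We derive such a mechanism from the dynamics.

**Teacher-student dynamics.** The closest analysis is that of Li, Ma and Zhang (2020). They learn orthogonal absolute-value teachers with a 2-homogeneous student and a two-stage algorithm that freezes large neurons. The picture of a plateau followed by a tensor power iteration, in which a few neurons "win the lottery", is theirs. They allow unequal teacher weights and reach a polynomially small relative loss. We treat the unmodified flow and obtain exact asymptotics, which the barrier calculation needs.

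Ren et al. (2025) derive sharp learning times from initial overlaps, for at most $d^c$ teacher neurons and information exponent above two. Mahankali et al. (2023) and Glasgow, Wu and Bruna (2025) treat single-index targets at polynomial width by coupling with the infinite-width flow. We instead use a uniform law of large numbers over a class of flows. Zhou, Barbier and Goldt (2026) describe the plateau and specialization at extensive width, starting from a Gaussian closure.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the canonical basis, and $\sigma(z)=\max(z,0)$. All limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$.

**Model setup.** Let $x$ be uniform on $\mathbb S^{d-1}$. For $W=(w_1,\dots,w_m)$ put
$$f_W(x)=\sum_{i=1}^m|w_i\cdot x|,\qquad f^*(x)=\sum_{j=1}^d|x_j|,\qquad L(W)=\mathbb E(f_W-f^*)^2 .$$
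Since $\sigma(z)=(z+|z|)/2$, this describes two ReLU models, up to a constant change of time.

- The teacher is $\sum_j\sigma(x_j)$, as in Zhan et al. The student is $\sum_i\sigma(w_i\cdot x)+c\cdot x$, with $c$ kept at its least-squares value. The loss is then $L/4$. The optimal $c$ is affine in $W$, so it stays optimal under interpolation.
- There is no skip connection, the teacher has the $2d$ neurons $\pm e_j$, and the student is initialized in pairs $\pm w_i$. Gradient flow preserves the pairing.

**Assumption 1.** The width satisfies $m\ge d^{C_0}$ and $\log m=o(d)$, where $C_0$ is a sufficiently large absolute constant. The initial weights are $w_i(0)=g_i/(md)$ with independent $g_i\sim\mathcal N(0,I_d)$, and
$$\dot w_i=-\frac{\pi d^2}{4m}\nabla_{w_i}L(W).$$

The prefactor only fixes the unit of time. The loss need not be differentiable where a neuron vanishes, so we allow any absolutely continuous curve whose nonzero neurons satisfy the equation at almost every time. This includes every Clarke subgradient flow.

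The **barrier** between two networks is
$$B(W,W')=\sup_{s\in[0,1]}\big\{L((1-s)W+sW')-(1-s)L(W)-sL(W')\big\}.$$
Let $B_{\rm perm}(W,W')$ be its minimum over all permutations and sign changes of the neurons of $W'$. We also use the centered loss $L^\circ(W)=\operatorname{Var}(f_W-f^*)$, which is the loss after refitting one output bias.

There are two natural scales, the loss of the zero network and the loss of the best constant:
$$L(0)\sim\frac{2d}{\pi},\qquad \operatorname{Var}f^*\to L_{\rm pl}:=1-\frac3\pi .$$

## 3 Sparsity of Trained Networks

We first describe the mechanism informally. At the start, the neurons grow at the same speed without turning. The student becomes nearly constant, and the loss settles at $L_{\rm pl}$. On this plateau, each coordinate of a neuron's direction $u$ approximately obeys
$$\dot u_j=\frac{u_j^3}{6}-\frac{u_j}{2d}.$$
Starting from $u_j=g/\sqrt d$, this equation blows up by time $t$ exactly when $g^2\ge3/(1-e^{-t/d})$. A neuron whose coordinate blows up aligns with $\pm e_j$. Its norm then grows at a rate proportional to the unlearned part of that teacher neuron. Since the total norm is pinned by the mean of the target, all the other neurons must shrink.

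This suggests the following definitions. With $g\sim\mathcal N(0,1)$ and $\psi_1=(\pi-3)/2$, set
$$N(t)=d\,\mathbb P\Big(g^2\ge\frac{3}{1-e^{-t/d}}\Big),\qquad R(t)=\exp\Big(-\psi_1\int_0^tN\Big).$$
Define $t_*$ by $R(t_*)=1/e$, and let $\lambda=8(\log d)^2/(3d)$. Mills' ratio gives $N'/N\sim3d/(2t^2)$ uniformly for $t=o(d)$. Hence, uniformly for bounded $\tau$,
$$t_*\sim\frac{3d}{4\log d},\qquad R(t_*+\tau/\lambda)\to e^{-e^\tau},\qquad N(t_*+\tau/\lambda)\sim\frac{\lambda e^\tau}{\psi_1}.\tag{1}$$

**Theorem 2.** *Fix $\tau_0>0$. Under Assumption 1, the following hold with high probability.*

1. *Uniformly for $2(\log d)/d\le t\le t_*+\tau_0/\lambda$,*
$$L(W(t))=L_{\rm pl}\,R(t)^2+o(1),\qquad \sum_i|w_i(t)|=d+O(1).$$
2. *Uniformly for $t=t_*+\tau/\lambda$ with $|\tau|\le\tau_0$, there are disjoint sets $S_1,\dots,S_d$ of neurons with the following properties. Each neuron of $S_j$ is within angle $O(d^{-0.7})$ of $\pm e_j$, and for every $j$,*
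$$|S_j|\sim\frac{16\,e^\tau}{3(\pi-3)}\cdot\frac{(\log d)^2}{d}\cdot\frac md,\qquad \sum_{i\in S_j}|w_i(t)|=1-e^{-e^\tau}+o(1).$$

So when the loss is $r^2L_{\rm pl}$, a share $1-r$ of the total norm sits on a vanishing fraction of the neurons. Under the uniform assumption of Zhan et al., each teacher neuron would instead be shared among about $m/d$ student neurons.

The main difficulty is that the transition takes a time of order $d/\log d$, and a direct Grönwall estimate would lose a factor exponential in that time. The winning neurons also deform the population from which later winners are drawn. Appendix A.1 controls both effects.

## 4 Barrier Calculation

**Theorem 3.** *Fix $r\in(0,1)$. Run two independent flows under Assumption 1, and stop each one when its loss first equals $r^2L_{\rm pl}$. With high probability both runs stop, and the resulting networks $W,W'$ satisfy the following.*

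1. *Uniformly in $s\in[0,1]$, the network $W^s=(1-s)W+sW'$ has*
$$\frac{L(W^s)}{L(0)}=r^2\Big(1-\sqrt{s^2+(1-s)^2}\Big)^2+o(1),\qquad L^\circ(W^s)=r^2L_{\rm pl}+o(1).$$
2. *Both $B(W,W')/L(0)$ and $B_{\rm perm}(W,W')/L(0)$ equal*
$$\Big(1-\frac1{\sqrt2}\Big)^2r^2+o(1).$$

Near the plateau, where $r$ is close to 1, the barrier is a constant fraction of $L(0)$ for every permutation and every width in our range. It then falls in proportion to the loss. By a diagonal argument we may let $r\to0$ slowly with $d$. This gives solutions with loss $o(\operatorname{Var}f^*)$ and direct barrier $o(L(0))$.

The formula for $L^\circ$ holds on the much finer scale $\operatorname{Var}f^*$. After one bias is refitted, every point of the unpermuted segment is asymptotically as accurate as its endpoints.

Sparsity explains both parts. A large neuron of one network almost always meets a much smaller neuron of the other, so interpolation preserves its direction. The barrier comes from the small neurons, which still point in nearly their initial directions. At subexponential width, all such pairs are nearly orthogonal, and rearranging them cannot help. The proof is in Appendix A.2.

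## 5 Conclusion and Discussion

In this high-dimensional teacher-student model, gradient flow selects sparse solutions. Their sparsity produces linear connectivity at polynomial width, and permutation has no effect to leading order.

The results are asymptotic in $d$. They concern the population flow stopped at a fixed relative accuracy, and do not describe its limit as $t\to\infty$. They therefore do not conflict with the benefit of permutation that Zhan et al. observed for small teachers and moderate widths. Locating the crossover between the two regimes is open. It is also open whether the results persist when the linear part of the ReLU must be learned by the neurons themselves.

## A Proofs

Put $T=t_*+\tau_0/\lambda$, $\Lambda=\log d$ and $b=100\sqrt{\Lambda/d}$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\tau_0$, and $d$ is large. The average over neurons is $\langle\cdot\rangle$, and $\circ$ is the entrywise product.

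For a symmetric tensor $S$, brackets denote contraction. Thus $S[u^3]=S[u,u,u]$, and $S[M]$ contracts two indices with a matrix $M$. The multilinear operator norm is $\|S\|$ and the Frobenius norm is $|S|_F$. The letter $y$ always denotes a unit vector.

The estimates behind (1) also give the following:

- $R\gtrsim1$, $N\lesssim\lambda$ and $N'/N\ge\lambda/2$ on $(0,T]$;
- $N'/N\lesssim\lambda$ on $[T/8,2T]$, and $N(T/7)\le d^{-12}$.

### A.1 The Proof of Theorem 2

#### Step 1. Equations of motion

For unit vectors $u,z$, the arc-cosine formula (Cho and Saul, 2009) gives $\mathbb E|u\cdot x||z\cdot x|=\frac{2}{\pi d}\kappa(u\cdot z)$, where
$$\kappa(s)=\sqrt{1-s^2}+s\arcsin s=1+\frac{s^2}{2}+\psi(s).$$
Here $\psi(1)=\psi_1$ and $\psi'(s)=s^3/6+O(|s|^5)$. Both $\psi(s)$ and $s\psi'(s)-\psi(s)$ are comparable to $s^4$.

Write $v_i=(m/d)w_i=\rho_iu_i$ with $|u_i|=1$. Define
$$\nu=\sum_i|w_i|\delta_{u_i},\qquad \nu^*=\sum_j\delta_{e_j},\qquad \Sigma=\int zz^\top d\nu,\qquad a=\operatorname{tr}\Sigma-d .$$
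Let $G$ be the traceless part of $\Sigma$, and put $\bar a=(1+\frac1{2d})a$. The flow is $\dot v_i=-\nabla V(v_i)$, where $V$ is 1-homogeneous and on the sphere
$$V(u)=\bar a+\tfrac12G[u^2]+\int\psi(u\cdot z)\,d(\nu-\nu^*)(z).$$
In polar form, with $\Pi_u=I-uu^\top$,
$$\dot\rho=-V(u),\qquad \rho\dot u=\Pi_uF(u),\qquad F(u)=-Gu-\int\psi'(u\cdot z)z\,d(\nu-\nu^*).\tag{2}$$
If $\|\Sigma\|\le2$, then $V=a+O(1)$ and $|F|\lesssim1$ on the sphere. A neuron at the origin has zero velocity at almost every such time, so it contributes nothing to the derivatives below.

#### Step 2. The initial growth

Let $u_i^0=g_i/|g_i|$ and $J_i=\{j:g_{ij}^2\ge3.998\Lambda\}$. Neuron $i$ is a **bulk** neuron if $J_i=\emptyset$ and a **candidate** otherwise. If $J_i=\{j\}$, define $T_i$ by $g_{ij}^2=3/(1-e^{-T_i/d})$.

By Gaussian tail bounds and the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with high probability, for all $j$,
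$$d\langle\mathbf 1_{j\in J}\rangle\le d^{-0.999},\qquad d\langle\mathbf 1_{j\in J,\,|J|\ge2}\rangle\le d^{-1.998},\tag{3}$$
and $d\langle\mathbf 1\{J_i=\{j\},T_i\le t\}\rangle=N(t)+O(d^{-1.99})$ for all $t\le T+1/\lambda$. Also $\langle|g_i|^2\rangle\le2d$, and the empirical moments of $u_i^0$ of degree at most four are within $d^{-50}$ of their means.

Call $i$ *typical* if $|J_i|\le11$, $\max_jg_{ij}^2\le24\Lambda$ and $\big||g_i|^2/d-1\big|\le b$. With high probability, all but a fraction $O(d^{-11})$ are typical.

At all times considered below we have $\rho_i\le\rho_i(0)+O(d)$, because $|\dot\rho|\le|a|+O(1)$. Hence any fraction $O(d^{-10})$ of the neurons contributes $O(d^{-5})$ to the mass of $\nu$ and to the time derivatives of its moments. We omit such contributions.

**Lemma 4.** *At $t_0=2\Lambda/d$ we have $|a|\lesssim1$ and $\|G\|\lesssim\Lambda/\sqrt d$. Every typical neuron has $|u_i-u_i^0|+|\rho_i-1|\lesssim\Lambda/d$.*

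*Proof.* Work for as long as $\|\Sigma\|\le2$ and the typical neurons are nonzero. Then $\dot a=-da+O(d)$, so $a=-de^{-dt}+O(1)$. It follows that $\rho_i(t)=\rho_i(0)+1-e^{-dt}+O(t)$, where $\rho_i(0)\asymp d^{-3/2}$. Hence $|u_i-u_i^0|\lesssim\int_0^{t_0}dt/\rho_i\lesssim\Lambda/d$, and
$$\Sigma=d\langle\rho uu^\top\rangle=(1-e^{-dt})I+O(\Lambda/\sqrt d).$$
Both conditions therefore persist until $t_0$. ∎

#### Step 3. Bootstrap hypotheses and a reference flow

Split $\nu=\nu_b+\nu_c$ into bulk neurons and candidates. Set
$$A_j=\sum_{i:J_i=\{j\}}|w_{ij}|,\qquad \mu=\nu_c-\sum_jA_j\delta_{e_j},\qquad Q_b=\int z^{\otimes4}d\nu_b,\qquad Q_c=\int z^{\otimes4}d\mu .$$
Let $K$ be a large constant, chosen in Step 6. No implicit constant will depend on $K$, although $o(1)$ terms may. Define
$$\chi(t)=\Lambda^{-3/4}e^{K\int_0^tN},\qquad \varepsilon=\frac{\Lambda^{-3/4}}d+\chi',\qquad \eta=\Lambda^{-7/4}+\chi-\chi(0),\qquad \vartheta=\frac1\Lambda+\eta .$$
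These functions are nondecreasing. From $\chi'=KN\chi$ and $\chi''\ge\lambda\chi'/2$ we get
$$\int_0^t\varepsilon\lesssim\eta,\qquad \int_0^t\eta\lesssim\frac\chi\lambda,\qquad \vartheta\lesssim\chi=o(1),\qquad \frac\vartheta d=o(\varepsilon),\qquad \varepsilon=o\Big(N+\frac1d\Big).\tag{4}$$

Put $\gamma=(\|G\|-\varepsilon)_+$. We assume the following on an interval $[t_0,T']$ with $T'\le T$, and we will strictly improve every inequality.

- **(H1)** $\gamma(t)+\int_{t_0}^t\gamma\le d^{-0.4}$ and $|a|\le\Lambda$.
- **(H2)** $|1-A_j-R|\le\eta$ for all $j$, and $|\mathbb E\varrho-R|\le2\eta$, with $\varrho$ defined in (6).
- **(H3)** $\|Q_b\|\le4/d$, $|Q_c|_F\le d^{-0.22}$, and $|Q_c[M]|_F\le d^{-0.22}$ whenever $\|M\|\le1$.

Note that (H1) implies $\|\Sigma\|\le2$.

Define $\varphi$ and $\Phi$ by $\varphi'(s)=3\min(s^2,b^2)$, $\Phi'=\varphi$ and $\varphi(0)=\Phi(0)=0$. Let
$$P(u)=\bar a+\tfrac12G[u^2]+\tfrac1{24}Q_b[u^4]-\tfrac16\sum_j(1-A_j)\Phi(u_j),\qquad X=-\nabla P .$$
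Taylor expansion of $\psi$ gives
$$F=X+\tfrac16(1-A)\circ(u^{\circ3}-\varphi(u))+\mathcal R,\qquad V=P-\tfrac16\sum_j(1-A_j)\big(\tfrac14u_j^4-\Phi(u_j)\big)+\mathcal R_0 .$$
By Cauchy–Schwarz and $\|\Sigma\|\le2$, the remainders satisfy
$$|\mathcal R|+|\mathcal R_0|\lesssim|Q_c[u^3]|+\Big(\int(u\cdot z)^{10}d(\nu+\nu^*)\Big)^{1/2}.\tag{5}$$

The **reference flow** on $\mathbb S^{d-1}\times\mathbb R$ is
$$\dot\xi=\frac{\Pi_\xi X(\xi)}{\max(\varrho,R/2)},\qquad \dot\varrho=-P(\xi),\qquad (\xi,\varrho)(t_0)=(u^0,1).\tag{6}$$
Its coefficients are those of the actual network. In Steps 3–6, $\mathbb E$ and $\|\cdot\|_p$ refer to a fresh uniform $u^0$, with these coefficients held fixed.

The vector field in (6) is $O(b^2+\|G\|)$-Lipschitz, and $b^2T\lesssim1$. So $(\xi,\varrho)$ is an $O(1)$-Lipschitz function of $u^0$. Moreover $\xi$ is odd in $u^0$ and $\varrho$ is even. Write
$$\mathsf C=\mathbb E\xi\xi^\top,\qquad \Gamma=3Q_b[\mathsf C]-\frac{3R}dI,\qquad \beta=\frac1d+\|G\| .$$

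**Lemma 5.** *For $p\ge2$, symmetric matrices $M$ and symmetric 3-tensors $S$,*
$$\|y\cdot\xi\|_p\lesssim\sqrt{p/d},\qquad \|M[\xi^2]-M[\mathsf C]\|_p\lesssim\frac pd|M|_F,\qquad \|S[\xi^3]-3S[\mathsf C,\xi]\|_p\lesssim\Big(\frac pd\Big)^{3/2}|S|_F .$$
*Also $\|y\cdot X(\xi)\|_2\lesssim\beta d^{-1/2}$ and $\|y\cdot(\xi-u^0)\|_4\lesssim\vartheta d^{-1/2}$. Finally, with matrix errors in operator norm,*
$$d\,\mathsf C=I+O(\vartheta),\qquad d^2\,\mathbb E\varphi(\xi)\xi^\top=3I+O(\vartheta),\qquad \|\Gamma\|\lesssim\vartheta/d,\qquad |Q_b[y]|_F\lesssim d^{-1/4}.$$

*Proof.* Lipschitz functions on the sphere satisfy
$$\|H-\mathbb EH\|_p\le C\sqrt{p/d}\,\|\nabla H\|_p\qquad(p\ge2),$$
by the logarithmic Sobolev inequality (Aida and Stroock, 1994). The same holds for functions of $(\xi,\varrho)$, since the flow is $O(1)$-Lipschitz.

The three polynomials in the statement have mean zero. The partial derivatives of the second and third are polynomials of the preceding type. So the three bounds follow in turn, using $\||H|\|_p^2\le\sum_j\|H_j\|_p^2$ for vector-valued $H$.

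Let $Z(\xi,\varrho)$ be the right side of the equation for $\dot\xi$. For a fixed vector $c$,
$$|\nabla(c\cdot Z)|+|\nabla(c\cdot X)|\lesssim|c\circ\varphi'(\xi)|+(\beta+|\varphi(\xi)|)|c| .$$
For fixed $p$, the right side has $L^p$ norm $O(\beta|c|)$. By oddness, $\|y\cdot Z\|_4+\|y\cdot X\|_4\lesssim\beta d^{-1/2}$.

Next, $\frac{d}{dt}\,y\cdot\varphi(\xi)=(y\circ\varphi'(\xi))\cdot Z$ is odd. Its gradient is at most a constant times
$$|y\circ\xi\circ Z|+|y\circ\varphi'(\xi)\circ\varphi'(\xi)|+(\beta+|\varphi(\xi)|)\,|y\circ\varphi'(\xi)|,$$
which has $L^2$ norm $O(\beta/d)$. Since $\int_{t_0}^t\beta\lesssim\vartheta$, integration in time gives
$$\|y\cdot(\xi-u^0)\|_4\lesssim\vartheta d^{-1/2},\qquad \|y\cdot(\varphi(\xi)-\varphi(u^0))\|_2\lesssim\vartheta d^{-3/2}.$$
Comparing with the moments of $u^0$ yields the formulas for $\mathsf C$ and $\mathbb E\varphi(\xi)\xi^\top$.

By (H1)–(H3),
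$$\int zz^\top d\nu_b=\Sigma-\operatorname{diag}A-Q_c[I]=RI+O(\eta).\tag{7}$$
Since $Q_b[\mathsf C]=\int\mathsf C[z^2]zz^\top d\nu_b$, this bounds $\Gamma$. Lastly,
$$|Q_b[y]|_F^2=\int(y\cdot z)\,Q_b[z^3,y]\,d\nu_b\le\frac4d\int|y\cdot z|\,d\nu_b\lesssim d^{-1/2}.\qquad∎$$

The coefficients of (6) depend on the sample $(u_i^0)$. The next lemma handles this dependence. Call a path $(a,G,A,B)$ on $[t_0,t]$, $t\le T$, *admissible* if its entries are $d^2$-Lipschitz in time and
$$|a|\le\Lambda,\qquad \|G\|\le1,\qquad \int\|G\|\le1,\qquad A\in[0,1]^d,\qquad \|B\|\le4/d .$$
The actual path $(a,G,A,Q_b)$ is admissible, because $\sum_i|\dot w_i|\lesssim d\Lambda$. Let $(\xi_i,\varrho_i)$ solve (6) from $u_i^0$.

**Lemma 6.** *With high probability, the following holds simultaneously for all admissible paths and all polynomials $H$ in $(u^0,\xi,\varphi(\xi),\varrho)$ of degree at most $10$ with coefficients bounded by $d^{20}$:*
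$$|\langle H\rangle-\mathbb EH|\le d^{-50},\qquad \langle\mathbf 1_{H>2}\rangle\le\mathbb P(H>1)+d^{-50}.$$

*Proof.* Every admissible flow has Grönwall factor $O(1)$. Changing the path, the terminal time and the coefficients of $H$ by $\delta$ therefore changes $H$ by at most $d^{O(1)}\delta$, uniformly in $u^0$. Also $|H|\le d^{O(1)}$.

A path consists of $O(d^4)$ bounded Lipschitz functions. So the whole class has a uniform $d^{-51}$-net of size $\exp(d^{O(1)})$, and all the exponents are absolute. Apply Hoeffding's inequality to $H$ and to $\min(1,(H-1)_+)$ on the net, and take a union bound. This is the step that fixes $C_0$. ∎

In particular, for each $y$ and $t$ we have $|y\cdot\xi_i|\lesssim b$ outside a negligible fraction of the neurons. We use this freely inside averages.

Call a typical neuron **good** if its reference trajectory satisfies the following throughout $[t_0,T']$, with suitable constants:
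$$\|\xi\|_\infty+|\varrho-\mathbb E\varrho|\lesssim b,\qquad \|G\xi\|_\infty\lesssim(\varepsilon+\gamma)b,\qquad \|\Gamma\xi\|_\infty\lesssim\varepsilon b,$$
$$\Big|\xi\cdot\varphi(\xi)-\frac3d\Big|\lesssim\frac\vartheta d,\qquad |Q_c[\mathsf C,\xi]|\lesssim d^{-1.22}b,\qquad \int(\xi\cdot z)^{10}d(\nu+\nu^*)\lesssim d\,b^{10},$$
and, for each slice $S=Q_b[e_j]$ or $S=Q_c[e_j]$,
$$b^2|S[\xi]|_F+b\,|S[\xi^2]-S[\mathsf C]|+|S[\xi^3]-3S[\mathsf C,\xi]|\lesssim(|S|_F+1/d)\,b^3 .$$
Here $\|\cdot\|_\infty$ is the largest absolute coordinate.

At a fixed time these amount to $O(d)$ polynomial inequalities. Each fails with probability at most $d^{-100}$, by Lemma 5 and the spherical moment inequality with $p=100\Lambda$. All the quantities are $d^{15}$-Lipschitz in time, and all the thresholds exceed $d^{-5}$. Applying Lemma 6 on a time grid of spacing $d^{-25}$ shows that all but a fraction $d^{-10}$ of the neurons are good. From now on we consider only good neurons.

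Let $u=\xi+\Delta$ be a unit vector with $|\Delta|\le d^{-1/4}$, and put $\omega=b+|\Delta|$. Expanding in $\Delta$ and using (5) gives
$$\begin{gathered}|\mathcal R(u)|+|\mathcal R_0(u)|\lesssim d^{-0.22}\omega^3,\qquad Q_b[u^3,e_j]=\frac{3R}du_j+O(\varepsilon\omega+d^{-1/4}\omega^3),\\ Q_b[u^4]=\frac{3R+O(\vartheta)}d,\qquad u\cdot\varphi(u)=\frac{3+O(\vartheta)}d .\end{gathered}\tag{8}$$

#### Step 4. The slow phase

Let $t_i$ be the first time at which $\|u_i\|_\infty=d^{-0.3}$, with $t_i=\infty$ if this does not happen by $T'$. The neuron is *slow* up to $t_i$ and *fast* afterwards. We drop the index $i$, and write $u_J$ for the restriction of $u$ to the coordinates in $J$.

**Lemma 7.**

1. *A slow neuron has $|u_j|<b$ for $j\notin J$, and $|(u-\xi)_{J^c}|+|\rho-\varrho|\lesssim d^{-0.49}$. Moreover,*
$$V(u)=\bar a+\tfrac12G[u^2]+O(\vartheta/d),\qquad u\cdot F(u)=-G[u^2]+O(\vartheta/d).\tag{9}$$
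2. *A bulk neuron stays slow and has $|u-\xi|+|\rho-\varrho|\le d^{-0.7}$.*
3. *Suppose $|J|=1$. Then $t<t_i$ implies $T_i\ge t-C\chi(t)/\lambda$, and $t\ge t_i$ implies $T_i\le t+C\chi(t)/\lambda$.*

*Proof.* Put $h=\max(b,\|u\|_\infty)$ and $\mathcal E=|u-\xi|+|\rho-\varrho|$. Work for as long as the neuron is slow, $|u_j|\le b$ off $J$, and $\mathcal E\le C_1h$. The constant $C_1$ is chosen below.

Then $\rho=R+O(\eta)$ and $\sum_ju_j^4=u\cdot\varphi(u)+O(h^4)$. So (8) gives (9), and (2) becomes
$$\dot u_j=(1+O(\eta))\frac{u_j^3}6-\frac{u_j}{2d}+O_{C_1}\big((\varepsilon+\gamma)h+d^{-0.22}h^3\big).\tag{10}$$
Thus $\dot h\ge\frac17h^3\mathbf 1_{h>b}-c(t)h$ with $\int c=o(1)$. The function $\tilde h=he^{\int c}=(1+o(1))h$ is nondecreasing, and $\tilde h'\ge\tilde h^3/8$ once $\tilde h\ge2b$. With constants independent of $C_1$, this gives, for $s<t$,
$$h(s)\lesssim\min\big(h(t),\,b+(t-s)^{-1/2}\big),\qquad \int_{t_0}^th^3\lesssim h(t).\tag{11}$$

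Comparing (2) with (6),
$$\dot{\mathcal E}\lesssim(b^2+\|G\|)\mathcal E+\big(\mathbf 1_{J\ne\emptyset}+O_{C_1}(d^{-0.22})\big)h^3,\qquad \mathcal E(t_0)\lesssim\Lambda/d .$$
Grönwall's inequality gives $\mathcal E\lesssim h$ with a constant independent of $C_1$. We fix $C_1$ larger than this constant. If $J=\emptyset$, the same inequality gives $\mathcal E\lesssim d^{-0.22}b=o(d^{-0.7})$.

By (11), the time integral of the last term of (10) is at most a constant times
$$\eta b+\Big(\varepsilon(t)\int_0^t\varepsilon\Big)^{1/2}+d^{-0.52}=o(b).$$
Here the middle term is $O_K(\Lambda^{1/4}d^{-1/2})$. For $j\notin J$, comparison with the equation $\dot z=(1+o(1))z^3/6$ now gives
$$\frac1{d\,u_j^2}\ge\Big(\frac1{3.998}-\frac14-o(1)\Big)\frac1\Lambda>\frac1{9000\Lambda}.$$
So $|u_j|<0.95b$, and the working conditions hold throughout the slow phase.

The vector $u^{\circ3}-\varphi(u)$ is supported on $J$. Its contribution to $\dot u_{J^c}$, and the corresponding contribution to $\dot\rho$, are $O(h^4)$. Therefore
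$$|(u-\xi)_{J^c}|+|\rho-\varrho|\lesssim\frac\Lambda d+\int\big[(b^2+\varepsilon+\gamma)h+h^4+d^{-0.22}h^3\big]\lesssim d^{-0.49}.$$
This proves parts 1 and 2.

Now let $J=\{j\}$. The integrated error bound shows that $|u_j|\gtrsim b$ throughout, so $h\lesssim|u_j|$. For $\zeta=1/(d\,u_j^2)$, equation (10) reads
$$\dot\zeta=-\frac{1+O(\eta)}{3d}+\frac\zeta d+O((\varepsilon+\gamma)\zeta).$$
In particular $\zeta(s)\lesssim\zeta(t)+(t-s)/d$ for $s\le t$. By (4),
$$\int_{t_0}^t\Big(\frac\eta d+(\varepsilon+\gamma)\zeta\Big)\lesssim\eta(t)\zeta(t)+\frac{\chi(t)}{\lambda d}.$$
Since $\zeta(t_0)=(1+O(b))/g_{ij}^2$, variation of constants gives
$$(1+O(\eta))\,\zeta(t)=\frac{1-e^{(t-T_i)/d}}3+O\Big(\frac{\chi(t)}{\lambda d}\Big).$$
Part 3 follows from $\zeta>0$ and $\zeta(t_i)=d^{-0.4}$. ∎

Call a fast neuron with $|J|=1$ *old* if $t-t_i\ge d^{0.7}$, and *young* otherwise. Part 3, the counts in Step 2 and the bounds on $N'/N$ give, for each $j$,
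$$d\langle\mathbf 1_{J=\{j\},\,\rm old}\rangle=N+O(\chi N+d^{-1.99}),\qquad d\langle\mathbf 1_{J=\{j\},\,\rm young}\rangle\lesssim\chi N+d^{-1.99}.\tag{12}$$

Fast neurons thus form a fraction $O(N+d^{-1.99})$. By (9),
$$\dot a=-d\langle V(u_i)\rangle=-d(1+o(1))a+O\big(d(N+1/d+\gamma)\big).$$
Define
$$\iota(t)=\gamma(t)+e^{-d(t-t_0)/2}+d\int_{t_0}^te^{-d(t-s)/2}\gamma(s)\,ds .$$
Then
$$|a|+\|G\|\lesssim N+1/d+\iota,\qquad \iota\lesssim1,\qquad \int\iota\lesssim d^{-0.4}.\tag{13}$$
In particular $|a|\lesssim1$, which improves the second part of (H1).

#### Step 5. The fast phase

For a candidate, put $p=v-v_J$ and $\ell=(t-t_i)_+$. Define
$$k=\sum_{j\in J}(1-A_j)\big(u_j\psi'(u_j)-\psi(u_j)\big)\asymp|u_J|^4 .$$
Let $\alpha=\rho$ during the slow phase, and continue it by $\dot\alpha=-k\alpha/\rho$. Then $0\le\alpha\lesssim1$. Define $q$ by $p=\alpha\xi+q$. Finally, put
$$\delta=d^{-0.99}+\iota,\qquad D=\max_j\,d\big\langle\mathbf 1_{j\in J}\,(|p|+\rho\mathbf 1_{|J|\ge2})\big\rangle .$$

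**Lemma 8.** *Every good candidate satisfies*
$$\dot v=\sum_{j\in J}(1-A_j)\psi'(u_j)e_j-ku+O(\delta),\qquad |q|\lesssim d^{-0.4}+d^{-0.99}\ell .\tag{14}$$
*It has $\rho\gtrsim1$ always, and $\rho\gtrsim\ell$ once $\ell\ge Cd^{0.6}$. Furthermore $D\lesssim d^{-0.997}$, and $|Q_c|_F+|Q_c[M]|_F\lesssim d^{-0.24}$ for $\|M\|\le1$.*

*Proof.* Let $\Omega$ be the supremum of the gradient norm of the 1-homogeneous extension of $u\mapsto\int\psi(u\cdot z)\,d(\nu_b+\mu)$. Work for as long as $\Omega\le d^{-0.99}$ and every good candidate has $\rho\ge R/2$ and $|q|\le d^{-0.35}\rho$.

*Motion of one candidate.* Since $u_{J^c}=(\alpha\xi+q)/\rho$, we have
$$\Big(\sum_{j\notin J}u_j^6\Big)^{1/2}+\sum_{j\notin J}u_j^4\lesssim b^2 .$$
Together with (13), this gives the equation in (14), with the more precise error $O(\Omega+\lambda+\iota)$.

In the slow phase, $|q|\lesssim d^{-0.49}$ by Lemma 7. In the fast phase, $\dot q=-kq/\rho+O(\delta)$, because $|\dot\xi|\lesssim\delta$. This proves the bound on $q$, and it gives $|p|\lesssim1+d^{-0.99}\ell$.

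Equation (14) also implies
$$\dot\rho\ge c|u_J|^4-C\delta,\qquad \frac{d}{dt}|v_J|\ge c|u_J|^3-C\delta .\tag{15}$$
At time $t_i$ we have $|v_J|\gtrsim d^{-0.3}$, and always $|u_J|\gtrsim\min(1,|v_J|/|p|)$. The error is negligible, since $d^{-0.99}\ll d^{-0.9}$ and $\int\iota\ll d^{-0.3}$. So $|v_J|$ reaches 1 within time $O(d^{0.6})$ and then grows linearly. Until it reaches 1, $\rho$ decreases by at most $o(1)$. This proves the bounds on $\rho$ and gives $|q|/\rho\lesssim d^{-0.39}$.

*The field of the candidates.* Let $n\in\{2,3\}$. Let $H$ be an even Lipschitz function on the sphere with $|H(z)|\lesssim|y\cdot z|^n$ and $|\nabla H(z)|\lesssim|y\cdot z|^{n-1}$, extended 1-homogeneously. We claim that
$$|H(v)-H(v_J)|\lesssim|p||y_J|^{n-1}+|y\cdot p|^n/\rho^{n-1}.$$
There are three cases.

- If $|y\cdot p|>\rho|y_J|$, both values of $H$ are bounded by the second term.
- If $|y\cdot p|\le\rho|y_J|$ and $|p|\ge\rho/2$, both are bounded by the first term.
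- Otherwise, $|\nabla H|\lesssim|y_J|^{n-1}$ on the segment from $v_J$ to $v$.

The second term is $O(d^{-0.39n})$, by $|y\cdot\xi|\lesssim b$ and the bounds on $q$ and $\rho$. Now sum over the candidates. The terms $H(v_J)$ with $|J|=1$ cancel $\sum_jA_jH(e_j)$, and those with $|J|\ge2$ are covered by $D$. Using (3),
$$\Big|\int H\,d\mu\Big|\lesssim D\sum_j|y_j|^{n-1}+d^{\,0.001-0.39n}.\tag{16}$$

The gradient that defines $\Omega$ has integrand $\psi'(u\cdot z)\Pi_uz+\psi(u\cdot z)u$. Its component along any unit vector satisfies the conditions on $H$ with $y=u$ and $n=3$. (The factor $\Pi_uz$ cancels the singularity of $\psi''$ at $\pm1$.) The bulk contributes $O(\|Q_b\|)$ by Hölder's inequality. Hence $\Omega\lesssim1/d+D$.

Let $p_*=1+\max|p|$ over the good candidates. By (3) and (12), $D\lesssim d^{-0.998}+Np_*$. The precise form of (14) gives
$$p_*(t)\lesssim1+\int_{t_0}^t(\Omega+\lambda+\iota)\lesssim d^{0.002}+\int_{t_0}^tNp_* .$$
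Since $\int N\lesssim1$, we obtain $p_*\lesssim d^{0.002}$, and so $D+\Omega\lesssim d^{-0.997}$. All the working conditions are strictly improved, and they hold on $[t_0,T']$.

*The tensor $Q_c$.* Apply (16) to $(y\cdot z)^4$ with $n=3$, and to $M[z^2](y\cdot z)^2$ with $n=2$. This gives $\|Q_c\|\lesssim d^{-0.997}$ and $\|Q_c[M]\|\lesssim d^{-0.497}$. Every even $H$ also satisfies
$$\Big|\int H\,d\mu\Big|\lesssim d^{0.003}\sup(|H|+|\nabla H|),$$
because $dD\lesssim d^{0.003}$. Therefore
$$|Q_c|_F^2=\int Q_c[z^4]\,d\mu\lesssim d^{-0.994},\qquad |Q_c[M]|_F^2=\int M[z^2]\,Q_c[M,z^2]\,d\mu\lesssim d^{-0.494}.\qquad∎$$

For an old neuron with $J=\{j\}$, Lemma 8 gives, with matching signs,
$$u=\pm e_j+O(d^{-0.7}),\qquad \dot v=\pm\psi_1(1-A_j)e_j+O(d^{-0.7}+\iota).\tag{17}$$

#### Step 6. Closing the bootstrap

**Improving (H3).** Lemma 8 handles $Q_c$. By Lemmas 5–7, $Q_b[y^4]=(3R+o(1))/d$ uniformly in $y$. Hölder's inequality then gives $\|Q_b\|\le(3+o(1))/d$.

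**Improving (H2).** Slow candidates have $|\dot v|\lesssim d^{-0.9}+\iota$, and young ones have $|\dot v|\lesssim1$. So (3), (12) and (17) give
$$\dot A_j=\psi_1N(1-A_j)+O(\chi N+d^{-1.8}+d^{-0.9}\iota).$$
We have $\dot R=-\psi_1NR$ and $A_j(t_0)\lesssim d^{-0.999}$. Hence
$$|1-A_j-R|\lesssim d^{-0.8}+\int_0^t\chi N=d^{-0.8}+\frac{\chi-\chi(0)}K .$$
For large $K$, this gives $|1-A_j-R|\le\eta/2$. The total mass is $d+a=d(\mathbb E\varrho+O(b))+\sum_jA_j+O(dD)$, so $|\mathbb E\varrho-R|\le\eta$.

**Improving (H1).** By (2),
$$\dot\Sigma[y^2]=d\big\langle2(y\cdot u)(y\cdot\dot v)-\dot\rho(y\cdot u)^2\big\rangle=d\big\langle2(y\cdot F)(y\cdot u)-(V+2u\cdot F)(y\cdot u)^2\big\rangle .$$
We estimate the contributions of three groups, uniformly in $y$.

*Bulk neurons.* By (8) and Lemma 7,
$$V+2u\cdot F=\bar a-\tfrac32G[u^2]+O(\vartheta/d),\qquad F(u)=X(\xi)+O\big(d^{-0.7}(\lambda+\iota)\big).$$
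Replace $u$ by $\xi$ and $F$ by $X$, extend the average to all reference trajectories, and apply Lemma 6. These steps cost $O(d^{-0.1}(\lambda+\iota))=o(\varepsilon+\iota)$, by (3), (13) and the bounds on $y\cdot\xi$ and $y\cdot X$. Lemma 5 gives
$$2d\,\mathbb E(y\cdot X)(y\cdot\xi)=-2G[y^2]-\frac Rd+\frac Rd+O\big(\vartheta\|G\|+\vartheta/d\big).$$
The two middle terms come from $Q_b$ and from $\varphi$. Since $\operatorname{tr}G=0$, Lemma 5 also gives $\|G[\xi^2]\|_2=o(\|G\|)$. Finally, $\vartheta|a|\lesssim\chi N+o(\varepsilon+\iota)$. So the bulk contributes
$$-\bar a-2G[y^2]+O(\chi N)+o(\varepsilon+\iota).$$

*Old neurons.* By (17), the summand of an old neuron is
$$\psi_1(1-A_j)y_j^2+O\big((d^{-0.7}+\iota)(|y_j|+d^{-0.7})\big).$$
By (12), these neurons contribute $\psi_1RN+O(\chi N)+o(\varepsilon+\iota)$.

*Other candidates.* Put $\theta=y\cdot p/\rho$, so that $|\theta|\lesssim d^{-0.39}$. By (14), the summand is at most a constant times
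$$|u_J|^2|y_J|^2+\delta(|y_J|+|\theta|)+|u_J|^4\theta^2 .$$
By (3) and (12), the first two terms contribute $O(\chi N)+o(\varepsilon+\iota)$. The third contributes $o(\varepsilon)$ for slow neurons and for those with $|J|\ge2$.

A young neuron has $|y\cdot p|\lesssim d^{-0.29}$. So the remaining contribution is $O(\iota_1)$, where
$$\iota_1=d^{0.42}\big\langle\mathbf 1_{\rm young}|u_J|^4/\rho^2\big\rangle .$$
This function does not depend on $y$. By (15), $\int|u_J|^4\rho^{-2}dt\lesssim1$ over the period in which a neuron is young. Hence $\int\iota_1\lesssim d^{-0.57}$.

Adding the three groups and taking the traceless part gives
$$\|\dot G+2G\|\le C\chi N+o(\varepsilon+\iota)+C\iota_1 .$$
Since $\chi N\le\varepsilon/K$, a large $K$ makes $C\chi N\le\varepsilon/2$. As $\varepsilon$ is nondecreasing, it follows that $\dot\gamma\le-\gamma+o(\iota)+C\iota_1$. By Lemma 4 and (13),
$$\gamma(t)+\int_{t_0}^t\gamma=o(d^{-0.4}).$$

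It remains to start the bootstrap. At $t_0$, (H1) and (H2) hold strictly by Lemma 4 and (3). Lemma 4 also gives the bound on $Q_b$, and it gives $p=\rho u^0+O(b)$ for typical candidates. The derivation of (16) needs only this description, so (H3) holds strictly as well. By continuity, (H1)–(H3) and all their consequences hold on $[t_0,T]$.

#### Step 7. The loss and the sparse support

Let $c_d=\mathbb E|x_1|\sim\sqrt{2/(\pi d)}$.

**Lemma 9.** *Let $\varpi$ be a positive measure on the sphere with mass $M\lesssim d$. Suppose that $\|\int zz^\top d\varpi-(M/d)I\|=o(1)$ and $\sup_y\int(y\cdot z)^4d\varpi\lesssim1/d$. Then $\int|z\cdot x|\,d\varpi(z)=c_dM+o(1)$ in $L^2$.*

*Proof.* The uniform measure $\varpi_0$ of mass $M$ represents the constant $c_dM$. The squared distance is $\frac2{\pi d}\iint\kappa(z\cdot z')\,d(\varpi-\varpi_0)^{\otimes2}$. The constant part of $\kappa$ contributes 0 to the double integral, the quadratic part contributes $o(d)$, and $\psi$ contributes $O(1)$. ∎

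By (7) and (H3), Lemma 9 applies to $\nu_b$. The function computed by the candidates is
$$f_c=\sum_jA_j|x_j|+O(\sqrt d\,D)\quad\text{in }L^2 .$$
The function $\sum_j(A_j-1+R)|x_j|$ is $\eta\sqrt d$-Lipschitz, so its variance is $O(\eta^2)$. Its mean is $o(dc_d)$. Thus
$$f_c=(1-R)f^*+\big(\text{a constant of size }o(dc_d)\big)+o(1)\quad\text{in }L^2.\tag{18}$$
It follows that $L^\circ(W)=R^2\operatorname{Var}f^*+o(1)$. The mean of $f_W-f^*$ is $ac_d=o(1)$. This proves part 1 of Theorem 2.

For part 2, let $S_j$ be the set of good old neurons with $J=\{j\}$. Its size is given by (12) and (1), and the alignment by (17). Slow and young neurons contribute $O(d^{-0.999+0.7})$ to $A_j$. So the total norm of $S_j$ is $A_j+o(1)=1-R+o(1)$. ∎

### A.2 The Proof of Theorem 3

Choose $\tau_0>|\log\log(1/r)|$. The loss is nonincreasing along the flow. By Theorem 2 and (1), each run therefore stops at a time in $[t_0,T]$ at which $R=r+o(1)$. Primes refer to the second run, and we write $n_s=\sqrt{s^2+(1-s)^2}$.

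**The bulk neurons.** A good neuron has $|\varphi(\xi)|^2\le3b^2\,\xi\cdot\varphi(\xi)\lesssim\Lambda/d^2$. Hence
$$|\xi-u^0|\lesssim\int(\beta+|\varphi(\xi)|)\lesssim\vartheta+\Lambda^{-1/2}.$$
Since $\log m=o(d)$, a union bound gives $\max_{i,l}|u_i^0\cdot u_l^{0\prime}|=o(1)$ with high probability. So, uniformly over good bulk neurons $i$ of the first run and $l$ of the second,
$$\rho_i=r+o(1),\qquad \rho_l'=r+o(1),\qquad u_i\cdot u_l'=o(1).\tag{19}$$

**Direct interpolation.** Let $\mathcal I$ be the set of indices that are good bulk neurons in both runs. It has size $(1-o(1))m$. For $i\in\mathcal I$, (19) shows that $v_i^s=(1-s)v_i+sv_i'$ has norm $rn_s+o(1)$. By Lemmas 5–7,
$$y\cdot v_i^s=r\,y\cdot\big((1-s)u_i^0+su_i^{0\prime}\big)+o(d^{-1/2})$$
in the empirical $L^4$ norm over $\mathcal I$, uniformly in $y$ and $s$. Hoeffding's inequality gives $\|\langle u^0u^{0\prime\top}\rangle\|=o(1/d)$. So Lemma 9 applies to the interpolated neurons in $\mathcal I$. Up to $o(1)$ in $L^2$, they compute a constant equal to $(rn_s+o(1))dc_d$.

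The sets $J_i$ are independent of the second run, including its stopping time. Each is nonempty with probability at most $d^{-0.999}$. The same holds with the runs exchanged, and each network has total norm $d+O(1)$. By Markov's inequality, with high probability,
$$\sum_{i:J_i\ne\emptyset}|w_i'|+\sum_{i:J_i'\ne\emptyset}|w_i|\le d^{0.01}.$$
Since $\|w\cdot x\|_{L^2}=|w|/\sqrt d$, the interpolated neurons outside $\mathcal I$ compute $(1-s)f_c+sf_c'+O(d^{-0.49})$ in $L^2$.

Now use (18) and $\mathbb Ef^*=dc_d$. In $L^2$, uniformly in $s$,
$$f_{W^s}-f^*=-r(f^*-\mathbb Ef^*)-\big(r(1-n_s)+o(1)\big)dc_d+o(1),$$
where the middle term is constant in $x$. Since $L(0)\sim(dc_d)^2$, this proves part 1. The endpoint losses are $o(L(0))$, and $1-n_s$ is largest at $s=1/2$. This gives the value of $B(W,W')$.

**Arbitrary permutations.** Apply any permutation and any sign changes to $W'$, and let $\bar W$ be the midpoint of the result and $W$. At least $(1-o(1))m$ of the matched pairs consist of two good bulk neurons. By (19), each such pair satisfies
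$$\frac{|w|+|w'|}2-\Big|\frac{w\pm w'}2\Big|=\frac dm\Big(r\big(1-\tfrac1{\sqrt2}\big)+o(1)\Big).$$
For every other pair, the left side is nonnegative. Summing over all pairs,
$$d-\sum_i|\bar w_i|\ge d\Big(r\big(1-\tfrac1{\sqrt2}\big)-o(1)\Big).$$
By Jensen's inequality,
$$L(\bar W)\ge c_d^2\Big(d-\sum_i|\bar w_i|\Big)^2\ge\Big(\big(1-\tfrac1{\sqrt2}\big)^2r^2-o(1)\Big)L(0).$$
This bound is uniform over the matchings, and $B_{\rm perm}\le B$, so part 2 follows. Since $\mathbb E\sigma(w\cdot x)=c_d|w|/2$, the same argument covers all permutations of the $2m$ neurons in the paired ReLU model. ∎
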